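# On the Comparison of GMRES and GMRES with Invariant-Subspace Deflation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unrestarted GMRES in exact arithmetic for a nonsingular linear system, deflated by an exactly invariant subspace of the coefficient matrix. Yeung, Tang, and Vuik showed that, for the same initial guess, the deflated residual is never longer than the GMRES residual, and they gave a lower bound on the gain.

This paper gives a short proof of that theorem, including its quantitative form. A one-line induction shows that the deflated residual is orthogonal to the difference of the two residuals. Pythagoras' theorem then gives the gain exactly. The same identity yields the absence of breakdown, monotonicity for nested invariant subspaces and, for diagonalizable matrices, the spectral residual bound. The proofs use only elementary linear algebra.

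## 1 Introduction

We are concerned with linear systems

$$Ax=b, \tag{1}$$

in which $A\in\mathbb C^{N\times N}$ is nonsingular and $b\in\mathbb C^N$. When (1) is solved by GMRES [11], a few eigenvalues can be responsible for slow progress. Deflation, which originates in work on CG by Nicolaides [9] and Dostál [4], counters this by multiplying the system by a projector. Surveys are given in [2, 12].

Yeung, Tang, and Vuik [13] analyzed deflated GMRES (D-GMRES) for an exactly $A$-invariant deflation subspace $\mathcal Z$, in exact arithmetic and without restarts. We work in the same setting. Their main result [13, Thm. 5.1] compares the residuals $r_m$ of GMRES and $r_m^D$ of D-GMRES for a common initial guess:

$$\|r_m^D\|^2\le\|r_m\|^2-\|Q_1^Hr_m\|^2,$$

where the columns of $Q_1$ are an orthonormal basis of $\mathcal Z$. Their proof uses a block triangular form of $A$ and a QR factorization to identify the deflation matrix $P$ as an orthogonal projector with $PAP=PA$. It then transfers residual polynomials from $A$ to $PA$. The polynomial argument is repeated for nested subspaces. Termination is proved separately, by matching the Arnoldi process with that of a smaller nonsingular system.

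The other close line of work relates deflation to augmentation of the search space [3, 8, 10]. Eiermann, Ernst, and Schneider [5] treat minimal residual methods for arbitrary correction spaces, with emphasis on augmentation by invariant and nearly invariant subspaces. Gaul, Gutknecht, Liesen, and Nabben [6, Thm. 3.2] prove a general equivalence between explicit augmentation and projection followed by a correction of the iterate; see also [7]. They exclude breakdown for invariant subspaces [6, Sec. 5] through the theory of GMRES for singular systems of Brown and Walker [1]. For eigenvectors, the equivalence with augmentation is also noted, without a detailed proof, in [13, Rem. 2.4].

The geometric viewpoint used below is due to these authors, and our Lemma 4.1 is the residual form of that equivalence. Our contribution is a direct proof of this form in a few lines, and the observation that the convergence theorems of [13] all follow from it by substituting different vectors into one formula. The proof of the main theorem needs no decomposition of $A$, no identification of $P$ as an orthogonal projector, no residual polynomials, and no correspondence between iterates. It also gives an exact identity and the case of equality, which are not stated in [13].

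Sections 2 and 3 define the two methods. Section 4 characterizes the D-GMRES residual and deduces termination. Section 5 contains the main theorem and the other residual bounds. Section 6 gives a small example, and Section 7 concludes.

## 2 Problem Definition

All norms are Euclidean. Because the deflated matrix is singular, we describe GMRES for a system $Bx=c$ with an arbitrary $B\in\mathbb C^{N\times N}$. Given $x_0$, put $s=c-Bx_0$ and

$$\mathcal K_m(B,s)\equiv\operatorname{span}\{s,Bs,\dots,B^{m-1}s\},\qquad \mathcal K_0(B,s)\equiv\{0\}.$$

An $m$-th GMRES iterate is a minimizer of $\|c-Bx\|$ over $x_0+\mathcal K_m(B,s)$. This is a linear least-squares problem. Its residual $\rho_m$ is unique and satisfies

$$\rho_m\in s+\operatorname{span}\{Bs,\dots,B^ms\},\qquad \rho_m\perp Bs,\dots,B^ms. \tag{2}$$

Let $d$ be the first index with $B^ds\in\mathcal K_d(B,s)$. Then $\dim\mathcal K_d(B,s)=d\le N$, and the Krylov subspaces and the residuals are constant for $m\ge d$. The algorithm stops at step $d$. We say that it *finds a solution without breakdown* if all iterates are unique and $\rho_d=0$. The iterates are unique exactly when $B$ is injective on $\mathcal K_d(B,s)$.

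From now on, $x_0$ is arbitrary but fixed, $r_0\equiv b-Ax_0$, and $r_m$ is the $m$-th GMRES residual for (1).

## 3 Deflated GMRES

The following hypothesis is in force throughout.

**Assumption 3.1** *The matrix $A$ is nonsingular, and the columns of $Z\in\mathbb C^{N\times k}$ are a basis of a subspace $\mathcal Z$ with $A\mathcal Z\subseteq\mathcal Z$.*

If $Z^HAZy=0$, then $AZy$ lies in both $\mathcal Z$ and $\mathcal Z^\perp$, so $AZy=0$ and $y=0$. Hence $Z^HAZ$ is invertible, and we can define

$$P\equiv I-AZ(Z^HAZ)^{-1}Z^H. \tag{3}$$

D-GMRES applies GMRES, starting from $x_0$, to

$$PAx=Pb. \tag{4}$$

We write $x_m^\#$ for an $m$-th iterate and $r_m^D\equiv P(b-Ax_m^\#)$ for its residual. The approximation returned for (1) is

$$x_m^D\equiv x_m^\#+Z(Z^HAZ)^{-1}Z^H(b-Ax_m^\#),$$

as in [13, Alg. 1]. By (3), $b-Ax_m^D=r_m^D$, so $r_m^D$ is also a true residual of (1).

We need only two properties of $P$:

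$$Pv-v\in\mathcal Z\quad\text{and}\quad Pv\perp\mathcal Z\qquad\text{for all }v\in\mathbb C^N. \tag{5}$$

Both can be read from (3). The columns of $AZ$ lie in $\mathcal Z$, and $Z^HP=Z^H-Z^H=0$.

To state the bounds as in [13], let $[Q_1,Q_2]$ be any unitary matrix such that the columns of $Q_1$ span $\mathcal Z$.

## 4 Characterization of Deflated GMRES Residuals

In this section, we show that $r_m^D$ is the component of $r_0$ orthogonal to

$$\mathcal W_m\equiv\mathcal Z+\operatorname{span}\{Ar_0,\dots,A^mr_0\}.$$

**Lemma 4.1** *Under Assumption 3.1, $r_m^D\in r_0+\mathcal W_m$ and $r_m^D\perp\mathcal W_m$ for every $m\ge0$.*

*Proof.* Put $s_j\equiv(PA)^jPr_0$. Then $s_j-A^jr_0\in\mathcal Z$ for all $j$. For $j=0$ this is (5), and the induction step is

$$s_{j+1}-A^{j+1}r_0=(P-I)As_j+A(s_j-A^jr_0)\in\mathcal Z.$$

Hence $\mathcal W_m=\mathcal Z+\operatorname{span}\{s_1,\dots,s_m\}$. By (2), $r_m^D$ lies in $s_0+\operatorname{span}\{s_1,\dots,s_m\}\subseteq r_0+\mathcal W_m$ and is orthogonal to $s_1,\dots,s_m$. Being of the form $Pv$, it is also orthogonal to $\mathcal Z$. ∎

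**Corollary 4.2** *Under Assumption 3.1, every $r\in r_0+\mathcal W_m$ satisfies*

$$\|r_m^D\|^2=\|r\|^2-\|r-r_m^D\|^2\le\|r\|^2-\|Q_1^Hr\|^2=\|Q_2^Hr\|^2. \tag{6}$$

*Proof.* The vector $r-r_m^D$ lies in $\mathcal W_m$, so it is orthogonal to $r_m^D$. This gives the first equality. Since $Q_1^Hr_m^D=0$, we have $\|Q_1^Hr\|=\|Q_1^H(r-r_m^D)\|\le\|r-r_m^D\|$. The last equality holds because $[Q_1,Q_2]$ is unitary. ∎

Each theorem below comes from a choice of $r$ in (6). The choice $r=0$ gives [13, Thm. 4.4].

**Theorem 4.3** *Under Assumption 3.1, and for every initial guess, GMRES finds a solution of (4) without breakdown in $d\le N-k$ steps. The vector $x_d^D$ solves (1).*

*Proof.* Since $\det A\ne0$, the Cayley–Hamilton theorem gives $r_0\in\operatorname{span}\{Ar_0,\dots,A^Nr_0\}$. Thus $0\in r_0+\mathcal W_N$, and (6) gives $r_N^D=0$. At the stopping index $d$ we therefore have $r_d^D=0$, and so $Ax_d^D=b$.

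The $d$-dimensional subspace $\mathcal K\equiv\operatorname{span}\{s_0,\dots,s_{d-1}\}$ is orthogonal to $\mathcal Z$ by (5), so $d\le N-k$. Its image $PA\mathcal K$ contains $s_1,\dots,s_d$. It also contains $s_0$, by (2) and $r_d^D=0$. Hence $\mathcal K\subseteq PA\mathcal K$, and $PA$ is injective on $\mathcal K$ by a comparison of dimensions. ∎

## 5 Bounds for the Deflated Residuals

We compare D-GMRES with GMRES in Section 5.1, and two deflated processes with each other in Section 5.2. Section 5.3 treats diagonalizable matrices. None of these results depends on Theorem 4.3.

### 5.1 Deflated GMRES versus GMRES

The main theorem [13, Thm. 5.1] is contained in the following statement.

**Theorem 5.1** *Let Assumption 3.1 hold, and let GMRES be applied to (1) and (4) with the same initial guess. Then, for every $m\ge0$,*

$$\|r_m^D\|^2=\|r_m\|^2-\|r_m-r_m^D\|^2\le\|r_m\|^2-\|Q_1^Hr_m\|^2=\|Q_2^Hr_m\|^2. \tag{7}$$

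*In particular, $\|r_m^D\|\le\|r_m\|$.*

*Proof.* By (2), $r_m\in r_0+\mathcal W_m$. Take $r=r_m$ in (6). ∎

The identity in (7) also decides when deflation gains nothing.

**Corollary 5.2** *In Theorem 5.1, $\|r_m^D\|=\|r_m\|$ if and only if $r_m\perp\mathcal Z$. In that case $r_m^D=r_m$.*

*Proof.* If the norms agree, (7) gives $Q_1^Hr_m=0$. Conversely, if $r_m\perp\mathcal Z$, then $r_m\perp\mathcal W_m$ by (2). Hence $r_m-r_m^D\in\mathcal W_m\cap\mathcal W_m^\perp=\{0\}$. ∎

**Remark 5.3** *If $p$ is a polynomial of degree at most $m$ with $p(0)=1$, then $p(A)r_0\in r_0+\mathcal W_m$. So (7) remains true when $r_m$ is replaced by any residual of this form, which recovers [13, Rem. 5.2].*

### 5.2 Nested Deflation Subspaces

The next theorem contains [13, Thm. 5.4].

**Theorem 5.4** *Let $A$ be nonsingular and let $\mathcal Z_1\subseteq\mathcal Z_2$ be $A$-invariant subspaces. Let $r_m^{D1}$ and $r_m^{D2}$ be the corresponding D-GMRES residuals, for arbitrary bases and a common initial guess. If the columns of $Q_1^{(2)}$ are an orthonormal basis of $\mathcal Z_2$, then, for every $m\ge0$,*

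$$\|r_m^{D2}\|^2=\|r_m^{D1}\|^2-\|r_m^{D1}-r_m^{D2}\|^2\le\|r_m^{D1}\|^2-\|(Q_1^{(2)})^Hr_m^{D1}\|^2.$$

*Proof.* Let $\mathcal W_m^{(i)}$ be the subspace $\mathcal W_m$ formed with $\mathcal Z_i$. Lemma 4.1 gives $r_m^{D1}\in r_0+\mathcal W_m^{(1)}\subseteq r_0+\mathcal W_m^{(2)}$. Apply (6) for $\mathcal Z_2$ with $r=r_m^{D1}$. ∎

### 5.3 Diagonalizable Matrices

The spectral bound [13, Thm. 5.7] can also be obtained without a reduced linear system.

**Theorem 5.5** *Let $A=V\Lambda V^{-1}$ be nonsingular, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, and let $Z$ consist of the first $k<N$ columns of $V$. Let $R_{22}$ be the trailing $(N-k)\times(N-k)$ block of $R$ in a QR factorization $V=[Q_1,Q_2]R$. Then, for every $m\ge0$,*

$$\|r_m^D\|\le\|R_{22}\|\,\|R_{22}^{-1}\|\;\min_{\deg p\le m,\ p(0)=1}\ \max_{i>k}|p(\lambda_i)|\;\|r_0^D\|.$$

*Proof.* Put $\Lambda_2=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_N)$, and let $y$ consist of the last $N-k$ entries of $V^{-1}r_0$. Since $Q_2^HV=[0,R_{22}]$, we have $Q_2^Hr_0=R_{22}y$ and

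$$Q_2^Hp(A)r_0=R_{22}\,p(\Lambda_2)\,y=R_{22}\,p(\Lambda_2)\,R_{22}^{-1}Q_2^Hr_0.$$

By (5), $\|Q_2^Hr_0\|=\|Q_2^HPr_0\|=\|r_0^D\|$. Now take $r=p(A)r_0$ in (6) and minimize over $p$. ∎

**Remark 5.6** *The induction in Lemma 4.1 is the counterpart of the relation $(PA)^jP=PA^j$ used in [13, Eq. (22)], so that ingredient is shared with the original proof. The table lists the steps that are no longer needed.*

| Result | Steps of the earlier proofs that are avoided | Choice in (6) |
|---|---|---|
| Theorem 5.1 | Block form of $A$, the formulas $P=Q_2Q_2^H$ and $PAP=PA$, transfer of residual polynomials [13] | $r=r_m$ |
| Theorem 5.4 | Basis independence of $P$, a joint QR factorization, a product rule for the two projectors, a second polynomial argument [13] | $r=r_m^{D1}$ |
| Theorem 4.3 | A reduced system and uniqueness of the Arnoldi process [13], or the breakdown theory for singular systems [1, 6] | $r=0$ |
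| Theorem 5.5 | Equivalence with GMRES for the reduced system [13] | $r=p(A)r_0$ |

*Theorem 5.1 can also be deduced from [6, Thm. 3.2]. That route needs the equivalence theorem itself, the identification of its minimal residual projector with (3), and then still the induction above, to pass from the Krylov subspace of $PA$ to that of $A$.*

## 6 An Example

To illustrate Section 5.1, we take one step with

$$A=\begin{bmatrix}1&1&0\\0&1&1\\0&0&1\end{bmatrix},\qquad Z=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad P=\operatorname{diag}(0,1,1).$$

For $r_0=(0,1,1)^T$, we find $r_1=(-\tfrac12,0,\tfrac12)^T$ and $r_1^D=(0,-\tfrac15,\tfrac25)^T$. Then (7) reads

$$\tfrac15=\tfrac12-\tfrac3{10}\le\tfrac12-\tfrac14,$$

so the gain can exceed the lower bound of [13].

For $r_0=(0,0,1)^T$, the residual $r_1=(0,-\tfrac12,\tfrac12)^T$ is orthogonal to $\mathcal Z$, so $r_1^D=r_1\neq0$. Thus the inequality $\|r_m^D\|\le\|r_m\|$ need not be strict, even before convergence.

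## 7 Conclusions

For a nonsingular matrix and an exactly invariant deflation subspace, the residual of unrestarted D-GMRES in exact arithmetic is the shortest vector in $r_0+\mathcal W_m$. This follows from the least-squares conditions and one induction. The same affine subspace contains the GMRES residual, the residual for every smaller invariant deflation subspace and, for $m=N$, the zero vector. The comparison theorem, monotonicity, and termination follow from these three inclusions.

Exact invariance is used in the induction of Lemma 4.1. Nearly invariant subspaces, restarts, and rounding errors are not treated here.

## References

[1] P.N. Brown and H.F. Walker. GMRES on (nearly) singular systems. *SIAM J. Matrix Anal. Appl.*, 18:37–51, 1997.

[2] O. Coulaud, L. Giraud, P. Ramet, and X. Vasseur. Deflation and augmentation techniques in Krylov subspace methods for the solution of linear systems. Inria Research Report 8265, 2013. arXiv:1303.5692.

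[3] E. de Sturler. Nested Krylov methods based on GCR. *J. Comput. Appl. Math.*, 67:15–41, 1996.

[4] Z. Dostál. Conjugate gradient method with preconditioning by projector. *Int. J. Comput. Math.*, 23:315–323, 1988.

[5] M. Eiermann, O.G. Ernst, and O. Schneider. Analysis of acceleration strategies for restarted minimal residual methods. *J. Comput. Appl. Math.*, 123:261–292, 2000.

[6] A. Gaul, M.H. Gutknecht, J. Liesen, and R. Nabben. A framework for deflated and augmented Krylov subspace methods. *SIAM J. Matrix Anal. Appl.*, 34:495–518, 2013. arXiv:1206.1506.

[7] M.H. Gutknecht. Spectral deflation in Krylov solvers: a theory of coordinate space based methods. *Electron. Trans. Numer. Anal.*, 39:156–185, 2012.

[8] R.B. Morgan. A restarted GMRES method augmented with eigenvectors. *SIAM J. Matrix Anal. Appl.*, 16:1154–1171, 1995.

[9] R.A. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. *SIAM J. Numer. Anal.*, 24:355–365, 1987.

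[10] Y. Saad. Analysis of augmented Krylov subspace methods. *SIAM J. Matrix Anal. Appl.*, 18:435–449, 1997.

[11] Y. Saad and M.H. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM J. Sci. Stat. Comput.*, 7:856–869, 1986.

[12] K.M. Soodhalter, E. de Sturler, and M.E. Kilmer. A survey of subspace recycling iterative methods. *GAMM-Mitt.*, 43:e202000016, 2020. arXiv:2001.10347.

[13] M.C. Yeung, J.M. Tang, and C. Vuik. On the convergence of GMRES with invariant-subspace deflation. Report 10-14, Delft Institute of Applied Mathematics, Delft University of Technology, 2010.
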